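# Cascading Bandits: Competing with Every Sequence of Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cascading bandits in which a learner orders $K$ arms, pulls them until the first success, and pays for every pull. We drop all statistical assumptions: the set of successful arms in each round is arbitrary and fixed in advance. The benchmark is any sequence of orderings, which makes $A$ pulls and $M$ swaps of adjacent arms in total. We propose an efficient algorithm, *O-Token*, that observes only its own pulls. Its expected number of pulls is at most
$$(4+\varepsilon)A+O_\varepsilon(\log^2K)\,M+O_\varepsilon(K^2\log K)$$
for all benchmarks simultaneously. This extends the move-to-front theorem of Sleator and Tarjan to rounds with many successes, of which only the first is seen. The constant 4 is an exact threshold: for any smaller coefficient of $A$, every algorithm needs a coefficient $\Omega(K)$ on $M$, whatever its running time. With any constant coefficient of $A$, the coefficient of $M$ must be $\Omega(\log K)$, and *O-Token* attains this order when a constant fraction of the arms succeeds in each round. Against an adaptive environment, no algorithm achieves polylogarithmic coefficients.

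## 1 Introduction

In a cascading bandit, the learner presents an ordered list of arms and observes outcomes only up to the first success (Kveton et al., 2015). Anonymous (n.d.) considers the version in which all $K$ arms are listed and the cost is the number of pulls. For independent arms with fixed success probabilities, that work shows that even a greedy rule has bounded regret. The reason is *inherent exploration*: the search for a success occasionally reaches every arm.

The two applications behind that model are typically neither independent nor stationary.

- **Cognitive Radio Networks:** One transmitter can occupy several channels at once, and the best sensing order changes as transmitters come and go.
- **Carousel-Based Recommendation Systems:** Interests in different carousels are correlated. A carousel may lose its audience and regain it later.

One special case is well understood without any such assumptions. If exactly one arm succeeds per round, the problem is list update, and moving the successful arm to the front competes with every sequence of orderings (Sleator & Tarjan, 1985). There, inherent exploration is perfect, because the learner always finds the arm that the benchmark used. With several successes per round, an arm that succeeds by accident ends the round and hides the arm that matters. We ask how much of the move-to-front guarantee survives.

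### 1.1 Key Contributions

1. We propose *O-Token*, which pays $4+\varepsilon$ per pull and $O_\varepsilon(\log^2K)$ per adjacent swap of any benchmark (Theorem 1). It needs no knowledge of the horizon or of the amount of change.

2. We prove that 4 is a sharp threshold. Below it, the price of a swap is $\Omega(K)$ for every algorithm (Theorem 2). No complexity assumption is used.

3. We prove that the price of a swap is $\Omega(\log K)$ for any constant price per pull (Theorem 3). This is tight on dense instances. On general instances, a factor of $\log K$ remains between our bounds.

4. We show that deterministic algorithms, and all algorithms facing an adaptive environment, lose a factor $\Omega(\sqrt K/\log K)$ (Theorem 4).

### 1.2 Related Work

For independent and stationary arms, Anonymous (n.d.) gives gap-dependent regret bounds, and Gupta et al. (2026) determine the minimax regret up to logarithmic factors. In that model, these results are sharper than ours.

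With arbitrary success sets, finding the best fixed ordering is the min-sum set cover problem. The greedy ordering is a 4-approximation, and improving on 4 is NP-hard (Bar-Noy et al., 1998; Feige et al., 2004). Streeter & Golovin (2008) and Gergatsouli & Tzamos (2022) attain the factor 4 online with partial feedback, against a *fixed* ordering.

Our moving benchmark is that of online min-sum set cover (Fotakis et al., 2020). For success sets of size at most $r$, Bienkowski & Mucha (2023) and Basiak et al. (2023) obtain the competitive ratio $O(r^2)$. Their algorithms see the whole success set and pay for their own swaps. Ours sees only the first success and reorders for free, as is usual in cascading bandits, so the guarantees are incomparable.

Tracking bounds under bandit feedback (Auer et al., 2002; Li & de Rijke, 2019) lead to a charge polynomial in $K$ for each change of the benchmark, even a single swap. To avoid this, the learner must remember arms that were useful earlier, as in learning with long-term memory (Bousquet & Warmuth, 2002; Zheng et al., 2019). Separations between oblivious and adaptive environments are also known for switching regret (Marinov & Zimmert, 2021; Qian & Wei, 2026; Zhang, 2026). We know of no earlier algorithm with first-success feedback whose prices per pull and per swap are both subpolynomial in $K$.

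We borrow three ideas. Passing the unserved rounds along a chain of learners is due to Radlinski et al. (2008) and Streeter & Golovin (2008). Our geometric prices follow threshold greedy algorithms (Badanidiyuru & Vondrák, 2014). The inverse-square weights in Theorem 2 come from the hard instances for min-sum set cover (Feige et al., 2004). The main new ingredients are the token rule and its analysis in Lemmas 2 and 3.

Section 2 defines the problem, Section 3 presents the algorithm and its guarantee, and Section 4 states the lower bounds. Section 5 outlines the analysis, Section 6 concludes, and the appendix contains all proofs.

## 2 Problem Setup

There are $K\ge2$ arms and $T$ rounds. An *instance* is a sequence $S_1,\dots,S_T\subseteq[K]$, fixed before play, where $S_t$ is the set of arms that succeed in round $t$. In each round the learner chooses an ordering $\boldsymbol\sigma(t)$ and pulls arms in that order until one succeeds or none remain. It observes only the outcomes of these pulls.

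Let $N(\boldsymbol\sigma,S)$ be the position in $\boldsymbol\sigma$ of the first arm of $S$, with $N(\boldsymbol\sigma,\emptyset)=K$. The cost of the learner is
$$C=\mathbb E\sum_{t=1}^TN(\boldsymbol\sigma(t),S_t).$$

A *benchmark* is any sequence of orderings $\boldsymbol\tau(1),\dots,\boldsymbol\tau(T)$, and it may depend on the entire instance. Its numbers of pulls and swaps are
$$A=\sum_{t=1}^TN(\boldsymbol\tau(t),S_t),\qquad M=\sum_{t=2}^Td(\boldsymbol\tau(t-1),\boldsymbol\tau(t)).$$
Here $d$ is the Kendall tau distance, the least number of adjacent swaps that turns one ordering into the other.

An algorithm is **$(a,b)$-competitive** if there is a number $\xi$, which may depend on $K$ but not on $T$, such that
$$C\le aA+bM+\xi$$
for all horizons, instances and benchmarks. When every $S_t$ is a singleton, move-to-front is $(2,1)$-competitive (Sleator & Tarjan, 1985).

An instance is *$D$-dense* if, in every round, a uniformly random ordering makes at most $D$ pulls in expectation. Every instance is $K$-dense. For nonempty $S_t$ this expectation is $(K+1)/(|S_t|+1)$, so the condition $|S_t|\ge K/D$ for all $t$ suffices.

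## 3 Proposed Algorithm

### 3.1 *O-Token* Algorithm

The inputs are $\varepsilon\in(0,1]$ and $D\in[2,K]$. If nothing is known about the instance, take $D=K$. Set
$$\eta=\varepsilon/60,\qquad q=\lceil3/\eta^2\rceil,\qquad P_n=2(1+\eta)^n,\qquad m=\min\{n\ge 0:P_n\ge D\}.$$

**Stages.** The algorithm has stages $0,\dots,m-1$. Stage $n$ is willing to spend about $P_n$ pulls per success, and we call $P_n$ its *price*. Each stage proposes a list of arms. A round *reaches* stage $n$ if no arm listed by an earlier stage succeeds. If the list of a reached stage contains a successful arm, the first such arm scores a *hit* at that stage.

Each stage has a *local time* $s=1,2,\dots$, which counts only the rounds that reach it. For a stage with price $P$, let
$$L=\lceil\eta q^2P\rceil,\qquad h=\lceil\log_2(K/P)\rceil .$$
For each *level* $\ell=0,\dots,h$, divide local time into consecutive *$\ell$-blocks* of length $L4^\ell$. Each $(\ell+1)$-block thus consists of four $\ell$-blocks.

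**Trackers.** Each stage has one tracker per arm. A tracker maintains:

- a deadline $w$, initially 0;
- tokens, stored in blocks of levels $\ell<h$, where an $\ell$-block starts empty and is *full* once it holds $q2^\ell$ tokens;
- independent coins $c_\ell(s)\sim\mathrm{Bernoulli}(1/(q2^\ell))$, one for each level $\ell\le h$ and local time $s$.

Level $h$ is always *awake*. A level $\ell<h$ is awake at time $s$ if the $(\ell+1)$-block containing $s$ has a full $\ell$-block that ended before $s$.

---

**Algorithm 1** *O-Token*

**for** $t=1,2,\dots$ **do**

- **Step 1:** Each stage, at its current local time $s$, lists the arms whose tracker has $s\le w$ or has $c_\ell(s)=1$ for some awake level $\ell$. It sorts them by increasing index.
- **Step 2:** Concatenate the lists of stages $0,\dots,m-1$ and a fresh uniformly random ordering. Keep the first occurrence of each arm to obtain $\boldsymbol\sigma(t)$.
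- **Step 3:** Play $\boldsymbol\sigma(t)$.
- **Step 4:** If an arm scores a hit at some stage, update that one tracker. Set $w\leftarrow\max\{w,s\}+P$. Add one token to the lowest-level block containing $s$ that is not full. Discard the token if the blocks of all levels below $h$ are full.
- **Step 5:** Advance the local time of every stage that was reached.

**end for**

---

The first successful arm determines the hit and the reached stages, so the algorithm uses only the permitted feedback. A round takes $O(\varepsilon^{-1}K\log^2K)$ operations.

### 3.2 Performance Guarantee

**Theorem 1.** *There is an absolute constant $c$ such that, for every $D$-dense instance and every benchmark, O-Token satisfies*
$$C\le(4+\varepsilon)A+c\,(\varepsilon^{-2}\ln K+\varepsilon^{-4})(\ln D)\,M+c\,\varepsilon^{-3}K^2\ln D .$$
*In particular, with $D=K$ it is $(4+\varepsilon,\,O_\varepsilon(\log^2K))$-competitive on all instances.*

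**Interpretation of the Bound:** Bringing an arm from position $k$ to the front costs the benchmark $k-1$ swaps. The learner pays $O_\varepsilon(k\log^2K)$ for this move, although it is told neither when the move happens nor which $k$ arms the benchmark was holding near the front.

Taking expectations over a random instance gives a bound for correlated and drifting arms.

**Corollary 1.** *Let $(S_t)$ be any random sequence independent of the learner's randomness. Let $\boldsymbol\sigma^*_t$ minimize $\mu_t(\boldsymbol\sigma)=\mathbb E N(\boldsymbol\sigma,S_t)$. Then, with $D=K$,*
$$C\le(4+\varepsilon)\sum_t\mu_t(\boldsymbol\sigma_t^*)+O_\varepsilon(\log^2K)\sum_{t\ge2}d(\boldsymbol\sigma^*_{t-1},\boldsymbol\sigma^*_t)+O_\varepsilon(K^2\log K).$$

Taking a move-to-front list as the benchmark gives a working-set bound.

**Corollary 2.** *Suppose that every $S_t$ is nonempty, and choose any arms $g_t\in S_t$. Let $u_t$ be the number of distinct arms in this sequence since the previous occurrence of $g_t$, counting $g_t$ itself, with $u_t=K$ at a first occurrence. Then, with $D=K$ and $\varepsilon=1$,*
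$$C=O\Big(\log^2K\sum_tu_t+K^2\log K\Big).$$

## 4 Lower Bounds

The following results hold for all randomized algorithms, with unlimited computation and any additive term $\xi$.

**Theorem 2.** *For every $a\in[1,4)$ there is $c_a>0$ such that, for all large $K$, every $(a,b)$-competitive algorithm has $b\ge c_aK$.*

**Theorem 3.** *Let $a\ge1$, $j=16\lceil a\rceil$ and $K\ge j^3$. Every algorithm that is $(a,b)$-competitive on $j$-dense instances has*
$$b\ge\frac{\log_2K}{256\ln j}.$$

Together with Theorem 1, these bounds give the following picture for fixed $a$ and $D$.

| Price per pull | Instances | Best price $b$ per swap |
|---|---|---|
| $a<4$ | all | $\Omega(K)$ |
| $a>4$ | all | $\Omega(\log K)$ and $O(\log^2K)$ |
| $a>4$ | $D$-dense, $D\ge16\lceil a\rceil$ | $\Theta(\log K)$ |

An *adaptive* environment may choose $S_t$ and $\boldsymbol\tau(t)$ after seeing the pulls of earlier rounds. In that case, $A$ and $M$ are replaced by their expectations.

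**Theorem 4.** *For large $K$, every algorithm that is $(a,b)$-competitive against adaptive environments has*
$$2a+4b\ge\frac{\lfloor\sqrt K\rfloor}{4\ln K}.$$
*The same bound holds for deterministic algorithms on instances fixed in advance.*

**Remark 1.** With deterministic tie-breaking, Theorem 4 applies to *O-UCB* and *O-Greedy* of Anonymous (n.d.). It also shows that any proof of Theorem 1 must use the fact that the instance is fixed in advance.

## 5 Proofs of the Bounds

This section states the main lemmas and explains how they fit together.

### 5.1 *O-Token* Analysis (Theorem 1)

Fix a stage with price $P$, and condition on the coins of all earlier stages. No stage is affected by a later one, so the rounds that reach this stage are now fixed. Let $R$ be their number, and let $R'$ be the number of them in which the stage scores no hit. We bound the cost of the stage, and then $R'$.

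**Cost of a stage:** Apart from the coins of level $h$, every listing is paid for by an earlier hit.

**Lemma 1.** *The expected total length of the stage's lists over its $R$ rounds is at most*
$$(1+4\eta)P\,\mathbb E[R-R']+\eta^2PR/3 .$$

**Missed successes of one arm:** Call a local time *open* for arm $i$ if $i$ succeeds and no arm of smaller index scores a hit. Arm $i$ scores a hit exactly at the open times at which it is listed.

A tracker is affected only by its own coins and hits. By induction on $i$, the open times of arm $i$ are therefore determined by the coins of arms $1,\dots,i-1$. In particular, **they are independent of the coins of arm $i$**. This is the purpose of sorting by index in Step 1.

For a set $U$ of local times, let $B_\ell(U)$ be the number of $\ell$-blocks that meet $U$.

**Lemma 2.** *Condition also on the coins of arms $1,\dots,i-1$ at this stage, and let $U$ be a fixed set of open times of arm $i$. The expected number of times in $U$ at which $i$ scores no hit is at most*
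$$\frac LP\,B_0(U)+2q\sum_{\ell=0}^h2^\ell B_\ell(U).$$

A block whose length is proportional to $4^\ell$ thus costs a number of misses proportional to $2^\ell$. Hits outside $U$ do not weaken the bound, because they can only add tokens and extend the deadline.

**Counting blocks:** Put $k=P/2$. The benchmark cannot keep many arms near the front, and it pays to bring in the others.

**Lemma 3.** *For each arm $i$, let $U_i\subseteq[R]$ contain only times at which the benchmark has $i$ at a position at most $k$. Then*
$$\sum_iB_0(U_i)\le\frac{(1+\eta)kR}L+\frac{2M}{\eta k}+K,$$
$$\sum_i\sum_{\ell=0}^h2^\ell B_\ell(U_i)\le\frac{3kR}L+\frac{4(h+1)M}k+2^{h+1}K .$$

Define
$$Q(x)=|\{t:N(\boldsymbol\tau(t),S_t)>x\}|,\qquad W=(8q^2+32q\log_2K)M+(2\eta q^2+8q)K^2 .$$
Lemmas 2 and 3 combine as follows.

**Lemma 4.** $\ \mathbb E R'\le Q(P/2)+(\tfrac12+2\eta)R+W/P$.

We sum this inequality over the stages, weighted by the price increments. One factor of 2 comes from $k=P/2$, and another from solving the recursion. Together they give the constant 4.

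### 5.2 Lower Bounds (Theorems 2–4)

For Theorem 2, each group of arms hides a small subset that contains exactly one success whenever the group is active. Until the learner pulls two hidden arms in one round, the arms of a group look independent. This takes $\Omega(K^2)$ rounds, while the benchmark installs new hidden subsets with $O(K)$ swaps.

For Theorem 3, useful arms appear at $\Theta(\log K)$ different depths. A search at any one depth succeeds with probability $O(1/\log K)$, and the benchmark pays only for the arms it uses.

For Theorem 4, the outcome of an arm is resampled only after the learner pulls it.

## 6 Concluding Remarks

First-success feedback suffices to compete with every sequence of orderings, without independence or stationarity. The price of a swap drops from at least linear to polylogarithmic in $K$ as the price of a pull passes 4.

On general instances we have not determined whether the best price of a swap is of order $\log K$, of order $\log^2K$, or in between. The extra logarithm arises because each stage discovers a useful arm separately. Sharing discoveries would let later stages influence earlier ones, which breaks the independence used in Lemma 2.

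## References

Anonymous. Cascading bandits: Minimizing regret with respect to the optimal ordering. Manuscript under double-blind review, n.d.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1), 2002.

A. Badanidiyuru and J. Vondrák. Fast algorithms for maximizing submodular functions. In *SODA*, 2014.

A. Bar-Noy, M. Bellare, M. Halldórsson, H. Shachnai, and T. Tamir. On chromatic sums and distributed resource allocation. *Information and Computation*, 140(2), 1998.

M. Basiak, M. Bienkowski, and A. Tatarczuk. An improved deterministic algorithm for the online min-sum set cover problem. arXiv:2306.17755, 2023.

M. Bienkowski and M. Mucha. An improved algorithm for online min-sum set cover. In *AAAI*, 2023.

O. Bousquet and M. Warmuth. Tracking a small set of experts by mixing past posteriors. *Journal of Machine Learning Research*, 3, 2002.

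U. Feige, L. Lovász, and P. Tetali. Approximating min sum set cover. *Algorithmica*, 40(4), 2004.

D. Fotakis, L. Kavouras, G. Koumoutsos, S. Skoulakis, and M. Vardas. The online min-sum set cover problem. In *ICALP*, 2020.

E. Gergatsouli and C. Tzamos. Online learning for min sum set cover and Pandora's box. In *ICML*, 2022.

A. Gupta, V. Nagarajan, R. Tan, and Z. Zhuo. Semi-bandit learning for $k$-of-$n$ sequential testing. arXiv:2612.22510, 2026.

B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. In *ICML*, 2015.

C. Li and M. de Rijke. Cascading non-stationary bandits: Online learning to rank in the non-stationary cascade model. In *IJCAI*, 2019.

T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. In *NeurIPS*, 2021.

J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.

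F. Radlinski, R. Kleinberg, and T. Joachims. Learning diverse rankings with multi-armed bandits. In *ICML*, 2008.

D. Sleator and R. Tarjan. Amortized efficiency of list update and paging rules. *Communications of the ACM*, 28(2), 1985.

M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. In *NeurIPS*, 2008.

M. Zhang. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.

K. Zheng, H. Luo, I. Diakonikolas, and L. Wang. Equipping experts/bandits with long-term memory. In *NeurIPS*, 2019.

## A Detailed Proofs

Every stage has $2\le P<K$. We use the following consequences of the definitions:
$$\eta q^2P\le L\le2\eta q^2P,\qquad 3L/q^2\le4\eta P,\qquad K/P\le2^h\le2K/P,\qquad h+1\le2\log_2K. \tag{1}$$

### A.1 Proof of Lemma 1

Consider a tracker that scores $H$ hits. There are three causes of a listing.

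*The deadline.* Each hit adds an interval of length $P$ to the set of times covered by the deadline. Each connected component of this set has the form $(u,u+jP]$ with $u$ an integer, so it contains at most $jP$ integers. The deadline therefore causes at most $PH$ listings.

*Levels below $h$.* A full $\ell$-block keeps level $\ell$ awake for at most $3L4^\ell$ local times. Whether a level is awake at time $s$ is independent of the coins at time $s$. If $f_\ell$ is the number of full $\ell$-blocks, the expected number of these listings is at most
$$\mathbb E\sum_{\ell<h}f_\ell\,\frac{3L4^\ell}{q2^\ell}=\frac{3L}{q^2}\,\mathbb E\sum_{\ell<h}f_\ell\,q2^\ell\le4\eta P\,\mathbb EH .$$
The last step uses (1) and the fact that each hit creates only one token.

*Level $h$.* Over all arms, this level causes at most $KR/(q2^h)\le PR/q\le\eta^2PR/3$ listings in expectation.

The hits of all trackers sum to $R-R'$, which proves the lemma. □

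### A.2 Proof of Lemma 2

We prune $U$ level by level, and then show that every surviving time is a hit. The pruning looks into the future, but it is used only in the analysis.

**Initial pruning.** Let $u_1<\dots<u_r$ be the points of $U$ in one 0-block. Call $u_x$ *good* if $u_y-u_x\le(y-x)P$ for all $y>x$. Let $F_0$ be the set of good points of all 0-blocks.

At most $L/P$ points of a block are not good, by the usual rising-sun argument. Take the first point $u_x$ that is not good, and choose $y>x$ with $u_y-u_x>(y-x)P$. Mark $u_x,\dots,u_{y-1}$, and repeat among the points from $u_y$ onward. Every point that is not good gets marked. The intervals $[u_x,u_y)$ are disjoint and lie in the block, and each is longer than $P$ times its number of marked points. Hence
$$|U\setminus F_0|\le(L/P)B_0(U). \tag{2}$$

**Pruning at level $\ell=0,\dots,h$.** Given $F_\ell$, do the following in each $\ell$-block.

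1. If $\ell<h$, delete the last $q2^\ell$ points, or all points if there are fewer. Call the remaining set $G_\ell$. For $\ell=h$, put $G_h=F_h$.
2. Delete the points of $G_\ell$ that precede its first point $s$ in the block with $c_\ell(s)=1$. If there is no such point, delete them all. Call the remaining set $F_{\ell+1}$.

The first operation deletes at most $q2^\ell$ points from each block that meets $U$. The set $G_\ell$ depends only on $U$ and the coins of levels below $\ell$, so it is independent of the coins of level $\ell$. The second operation therefore deletes at most $q2^\ell$ points from each such block in expectation. With (2),
$$\mathbb E|U\setminus F_{h+1}|\le\frac LPB_0(U)+2q\sum_{\ell=0}^h2^\ell B_\ell(U). \tag{3}$$

**Claim 1.** *Let $0\le\ell\le h$, let $I$ be an $\ell$-block, and suppose that the arm scores a hit at $u\in F_\ell\cap I$. Put $J=F_\ell\cap I\cap[u,\infty)$. Then:*

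*(a) the arm scores a hit at every point of $J$;*

*(b) at least $|J|$ of the tokens created during $I$ are not stored at levels below $\ell$.*

*Proof.* We use induction on $\ell$, for each realization of the coins.

*Base case.* Let $u=u_x$ be good, and let $y>x$. After hits at $u_x,\dots,u_{y-1}$, the deadline is at least $u_x+(y-x)P\ge u_y$. So the arm is listed at the open time $u_y$ and scores a hit. This proves (a). Each hit creates a token, which gives (b).

*Inductive step.* Assume the claim for some $\ell<h$. First consider any $\ell$-block $I'$ with a hit at $v\in F_{\ell+1}\cap I'$. Since $v\in G_\ell$,
$$|F_\ell\cap I'\cap[v,\infty)|=q2^\ell+|G_\ell\cap I'\cap[v,\infty)| .$$
By the induction hypothesis, all these points are hits, and at least this many tokens get past the levels below $\ell$ during $I'$. The block $I'$ stores exactly $q2^\ell$ of them. This gives three conclusions:

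- $I'$ is full by its end;
- all points of $F_{\ell+1}\cap I'\cap[v,\infty)$ are hits;
- at least $|F_{\ell+1}\cap I'\cap[v,\infty)|$ tokens created during $I'$ are not stored at levels $\le\ell$.

Now let $I$ be an $(\ell+1)$-block with a hit at $u\in F_{\ell+1}\cap I$. Apply these conclusions to the $\ell$-block containing $u$. That block becomes full, so level $\ell$ is awake in all later $\ell$-blocks of $I$.

If one of these later blocks meets $F_{\ell+1}$, its first point $v$ of $F_{\ell+1}$ has $c_\ell(v)=1$ by construction. The arm is then listed at the open time $v$ and scores a hit, so the three conclusions apply to that block as well. Summing over the $\ell$-blocks of $I$ proves (a) and (b) at level $\ell+1$. □

Level $h$ is always awake. In each $h$-block that meets $F_{h+1}$, the first point of $F_{h+1}$ is therefore a hit. By Claim 1(a), so are the remaining points of $F_{h+1}$ in that block. Every miss thus lies in $U\setminus F_{h+1}$, and (3) proves the lemma. □

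### A.3 Proof of Lemma 3

Let $y_s(i)$ be the benchmark's position of arm $i$ at local time $s$. An adjacent swap changes two positions by one each, so
$$\sum_i\sum_{s<R}|y_{s+1}(i)-y_s(i)|\le2M. \tag{4}$$
Call a block *complete* if it lies in $[R]$. There are at most $R/(L4^\ell)$ complete $\ell$-blocks, and at most one other $\ell$-block meets $[R]$. These other blocks contribute at most $K$ to the first sum of the lemma, and at most $2^{h+1}K$ to the second.

*First inequality.* Consider a complete 0-block. At most $(1+\eta)k$ arms stay at positions $\le(1+\eta)k$ throughout it. If $i$ is any other arm and $U_i$ meets the block, then $i$ travels more than $\eta k$ within the block. By (4), there are at most $2M/(\eta k)$ such pairs of an arm and a block.

*Second inequality.* For $\ell\ge-1$, define
$$z_\ell=k\Big(1+\frac{2^\ell}{h+1}\Big).$$
Consider the pairs of an arm $i$ and a complete $\ell$-block that meets $U_i$. Give each pair the weight $2^\ell$.

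In each block, at most $z_\ell$ arms stay at positions $\le z_\ell$ throughout. These pairs have total weight at most
$$\sum_{\ell=0}^h2^\ell z_\ell\frac R{L4^\ell}=\frac{kR}L\sum_{\ell=0}^h\Big(2^{-\ell}+\frac1{h+1}\Big)\le\frac{3kR}L .$$

In every other pair, the arm visits both a position $\le k$ and a position $>z_\ell$ during the block. It therefore crosses the band $[z_{\ell-1},z_\ell]$, whose width is $k2^{\ell-1}/(h+1)$. Let $V_{i,\ell}$ be the total variation of the sequence $y_s(i)$ after clipping it to this band. These pairs have total weight at most
$$\frac{2(h+1)}k\sum_{i,\ell}V_{i,\ell}.$$
The bands have disjoint interiors, so (4) gives $\sum_{i,\ell}V_{i,\ell}\le2M$. □

### A.4 Proof of Lemma 4

Let $U_i$ be the set of open times of arm $i$ at which $y_s(i)\le k$. It is determined by the coins of arms $1,\dots,i-1$, so Lemma 2 applies to it.

Consider a round that reaches the stage and has no hit there. If the benchmark makes more than $k$ pulls, the round is counted by $Q(k)$. Otherwise, since $k<K$, some arm $i$ with $y_s(i)\le k$ succeeds. The local time then belongs to $U_i$, and $i$ scores no hit.

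Sum Lemma 2 over the arms, and apply Lemma 3 to each realization of the sets $U_i$. This gives
$$\mathbb ER'\le Q(k)+\frac LP\Big(\frac{(1+\eta)kR}L+\frac{2M}{\eta k}+K\Big)+2q\Big(\frac{3kR}L+\frac{4(h+1)M}k+2^{h+1}K\Big).$$
Substitute $k=P/2$ and use (1).

- The coefficient of $R$ is at most $(1+\eta)/2+3/(\eta q)\le\frac12+2\eta$.
- The coefficient of $M$ is at most $(8q^2+32q\log_2K)/P$.
- The remaining terms are at most $2\eta q^2K+8qK^2/P\le(2\eta q^2+8q)K^2/P$. □

### A.5 Proof of Theorem 1

For $n<m$, let $r_n$ be the expected number of rounds that reach stage $n$. Let $r_m$ be the expected number that have no hit at any stage. Thus $r_0=T$. Define
$$Z=\sum_{n<m}P_n(r_n-r_{n+1})+P_mr_m=2T+\eta\sum_{n<m}P_nr_{n+1},$$
where the second expression follows by summation by parts. Since $P_{n+1}=(1+\eta)P_n$,
$$\eta\sum_{n\le m}P_nr_n\le(1+\eta)Z. \tag{5}$$

A round with no hit costs at most $D\le P_m$ further pulls in expectation. Removing repeated arms does not increase the cost. Lemma 1 and (5) therefore give
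$$C\le(1+4\eta)Z+\frac{\eta^2}3\sum_{n<m}P_nr_n\le(1+5\eta)Z. \tag{6}$$

Next, Lemma 4 and (5) give
$$Z\le2T+\eta\sum_{n<m}P_nQ(P_n/2)+(\tfrac12+2\eta)(1+\eta)Z+\eta mW. \tag{7}$$
Put $k_n=(1+\eta)^n$ for $n\ge-1$, so that $\eta P_n=2(1+\eta)(k_n-k_{n-1})$. The function $Q$ is non-increasing, equals $T$ on $[0,1)$, and has integral $A$ over $[0,\infty)$. Hence
$$2T+\eta\sum_{n<m}P_nQ(k_n)\le2(1+\eta)\Big(\int_0^{k_{-1}}Q+\int_{k_{-1}}^\infty Q\Big)=2(1+\eta)A .$$
Also $(\frac12+2\eta)(1+\eta)\le\frac12+3\eta$. Solving (7) for $Z$ and substituting into (6), we obtain
$$C\le\frac{1+5\eta}{1-6\eta}\big(4(1+\eta)A+2\eta mW\big).$$
For $\eta\le1/60$, we have $(1+5\eta)(1+\eta)\le(1+15\eta)(1-6\eta)$. The coefficient of $A$ is thus at most $4+60\eta=4+\varepsilon$. Finally, $\eta m\le2\ln D$ and
$$W=O\big((\varepsilon^{-4}+\varepsilon^{-2}\ln K)M+\varepsilon^{-3}K^2\big).\qquad\square$$

### A.6 Proof of Theorem 2

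A competitive guarantee remains valid in expectation over random instances that are independent of the learner's randomness. We use this here and in Appendix A.7.

Let $H_n=\sum_{g\le n}1/g$ and $\zeta=\sum_{g\le n}g^{-2}<2$. Since $a<4$, we can fix $n$, depending only on $a$, such that
$$(n-1)(4H_n-14)\ge anH_n+4. \tag{8}$$
Put $X=2n(n-1)$, $G=\lfloor K/n\rfloor$ and $\Lambda=\lfloor G^2/(Xn^4)\rfloor$. Assume that $K$ is large enough that $K\ge X$, $G\ge n$ and $\Lambda\ge1$.

**Instance.** Form $n$ disjoint groups of $G$ arms. Time is divided into independent phases of $\Lambda$ rounds. At the start of a phase, each group receives a uniformly random *hidden* subset of $n$ arms.

In each round, one group is active, namely group $g$ with probability $g^{-2}/\zeta$. Exactly one of its hidden arms succeeds, chosen uniformly. Its other arms succeed independently with probability $1/n$. All remaining arms fail.

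**Benchmark.** At the start of a phase, move the hidden arms to the front, in the order of their groups. This takes at most $n^2K$ swaps. The expected number of pulls per round is at most
$$\sum_g gn\cdot g^{-2}/\zeta=nH_n/\zeta .$$

**A null model.** In the null model, all arms of the active group succeed independently with probability $1/n$. We claim that every ordering then satisfies
$$\mathbb E\min\{N,X\}\ge(n-1)(4H_n-14)/\zeta. \tag{9}$$

Fix $s\in[n]$ and an integer $x$ with $2(n-1)(s-1)\le x<2(n-1)s$. Suppose that the first $x$ positions contain $x_g$ arms of group $g$, and put $y_g=x_g/(n-1)$. Then $\sum_gy_g\le2s$, and
$$\zeta\,\mathbb P(N>x)=\sum_gg^{-2}(1-1/n)^{x_g}\ge\sum_gg^{-2}e^{-y_g}.$$
Minimizing over $y\ge0$ shows that
$$g^{-2}e^{-y}+s^{-2}y\ \ge\ \begin{cases}s^{-2}\big(1+2\ln(s/g)\big),&g\le s,\\ g^{-2},&g>s.\end{cases}$$
We sum over $g$ and use the bounds
$$\ln\frac{s^s}{s!}\ge s-1-\tfrac12\ln s,\qquad\sum_{g=s+1}^ng^{-2}\ge\frac1s-\frac1{s^2}-\frac1n .$$
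The result is
$$\zeta\,\mathbb P(N>x)\ge\frac2s-\frac{3+\ln s}{s^2}-\frac1n .$$
Each $s$ accounts for $2(n-1)$ values of $x$, and $\sum_{s\ge1}(3+\ln s)/s^2<6$. Summing over $0\le x<X$ proves (9).

**Coupling.** Fix the history before a phase. Run the learner on the true instance and on the null model, with the same internal randomness. Use the same active groups and the same outcomes for arms that are not hidden.

In each round of the true run, consider the hidden arm of the active group that comes first in the learner's ordering. Give it its null outcome. If it fails, choose the successful hidden arm uniformly among the other $n-1$. The successful hidden arm is then uniform and independent of the past, so the true run has the correct law.

The two runs agree unless, in some round, the null run pulls two hidden arms of the active group. The null run is independent of the hidden sets. In each round, its number of pulls in the active group is dominated by a geometric variable with mean $n$, so it pulls at most $n^2$ pairs from that group in expectation. A given pair is hidden with probability at most $n^2/G^2$. The runs therefore differ with probability at most $\Lambda n^4/G^2\le1/X$.

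**Conclusion.** By (9) and (8), the learner's expected cost per round is at least
$$\frac{(n-1)(4H_n-14)}\zeta-1\ \ge\ a\,\frac{nH_n}\zeta+1 .$$
Letting the number of phases grow removes $\xi$ and gives $b\,n^2K\ge\Lambda$. Since $n$ is fixed, $\Lambda=\Omega(K^2)$, and so $b=\Omega(K)$. □

### A.7 Proof of Theorem 3

Let $r=\lfloor\log_2(K/j)\rfloor$, $\rho=(\ln j)/r$ and $\lambda=\lfloor1/(2\rho)\rfloor$. Since $K\ge j^3$ and $j\ge16$,
$$r\ge\tfrac12\log_2K,\qquad\rho\le\tfrac12,\qquad\lambda\ge\frac1{4\rho}.$$

**Instance.** For $\ell=0,\dots,r-1$, let *tier* $\ell$ consist of the arms $j2^\ell+1,\dots,j2^{\ell+1}$. Let $T$ be a multiple of $\lambda2^{r-1}$. For each $\ell$, divide the rounds into consecutive $\ell$-intervals of length $\lambda2^\ell$.

Independently, each $\ell$-interval $I$ is *marked* with probability $\rho$ and receives a uniformly random arm $g_I$ of tier $\ell$. In round $t$, the successful arms are those of an independent uniformly random residue class modulo $j$, together with the arms $g_I$ of all marked intervals containing $t$. Each residue class has at least $\lfloor K/j\rfloor$ arms, so the instance is $j$-dense.

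**Benchmark.** Use the ordering $1,\dots,K$, with $g_I$ moved to the front during each maximal marked interval $I$. Moving $g_I$ forward and back takes at most $4j2^\ell=4j|I|/\lambda$ swaps. These intervals are disjoint, so $M\le4jT/\lambda$.

A round lies in no marked interval with probability $(1-\rho)^r\le1/j$, and it then costs at most $j$. Every other round costs 1. Hence $\mathbb EA\le2T$.

**Learner.** Call a round $t$ *lucky* if the learner pulls $g_I$ for some marked interval $I$ containing $t$. For an $\ell$-interval $I$, let $C_I$ be the expected number of pulls of tier $\ell$ during $I$. The tiers are disjoint, so $\sum_IC_I\le C$.

Fix all randomness except the mark of $I$ and the arm $g_I$. Let $Y$ be the set of tier-$\ell$ arms pulled during $I$ when $I$ is unmarked. If $I$ is marked and $g_I\notin Y$, the run is unchanged and $g_I$ is not pulled during $I$. Also $C_I\ge(1-\rho)\mathbb E|Y|$. Therefore
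$$\mathbb P(I\text{ is marked and }g_I\text{ is pulled during }I)\le\frac{\rho\,\mathbb E|Y|}{j2^\ell}\le\frac{2\rho\,C_I}{j2^\ell}.$$
Multiplying by $|I|$ and summing, the expected number of lucky rounds is at most $2\rho\lambda C/j\le C/j$.

Let $N'_t$ be the position in $\boldsymbol\sigma(t)$ of the first arm of the successful residue class. The $j$ classes first appear at distinct positions, so $\mathbb E\min\{N'_t,j\}\ge j/2$. A round that is not lucky costs exactly $N'_t$. Thus
$$C\ge\frac{jT}2-j\cdot\frac Cj,\qquad\text{that is,}\qquad C\ge\frac{jT}4 .$$

Letting $T$ grow gives $j/4\le2a+4jb/\lambda$. Since $2a\le j/8$,
$$b\ge\frac\lambda{32}\ge\frac r{128\ln j}\ge\frac{\log_2K}{256\ln j}.\qquad\square$$

### A.8 Proof of Theorem 4

Let $k=\lfloor\sqrt K\rfloor$ and $p=2(\ln K)/k$, and take $K$ large enough that $p<1$.

**Environment.** Each arm holds a bit, and the bits start as independent $\mathrm{Bernoulli}(p)$ variables. The set $S_t$ consists of the arms whose bit is 1. After each round, the bits of the pulled arms are resampled.

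**Learner.** At the start of a round, none of the current bits has been observed. Given the learner's history, they are independent $\mathrm{Bernoulli}(p)$ variables. The expected cost of each round is therefore
$$\frac{1-(1-p)^K}p\in\Big[\frac1{2p},\frac1p\Big].$$

**Benchmark.** Draw a uniformly random ordering $\boldsymbol\beta$, independently of everything else. If one of its first $k$ arms has bit 1, obtain $\boldsymbol\tau(t)$ from $\boldsymbol\beta$ by moving the first such arm to the front. Otherwise put $\boldsymbol\tau(t)=\boldsymbol\beta$. The expected number of pulls per round is at most $1+K(1-p)^k\le2$.

After a round, at most one bit changes from 1 to 0. The expected number that change from 0 to 1 is at most $p\cdot(1/p)=1$. Since $\boldsymbol\beta$ is independent of these changes, a bit among its first $k$ arms changes with probability at most $2k/K$. Only then does the benchmark move, and it uses at most $2k$ swaps. Hence $\mathbb EM\le4k^2T/K\le4T$.

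Letting $T$ grow gives $2a+4b\ge1/(2p)$, which is the stated bound.

For a deterministic learner, each realization of the environment's randomness determines an instance and a benchmark in advance. Apply the competitive guarantee to each realization and take expectations. This gives the same bound. □
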